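# Density-valued time series: Sequential kernel forecasts collapse onto cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes Nadaraya–Watson method of Ferraty and Shang forecasts densities several steps ahead by adding each forecast to the sample and refitting. We ask what these forecasts do as the horizon grows, without assuming any model for the data. For every continuous kernel that is positive exactly on $[0,1)$, the forecasts follow cycles of densities lying at least one bandwidth apart, outside a set of horizons of logarithmic density zero. This holds even when the estimator fitted to the data is a chaotic map. Allowing the kernel to jump at $1$, we give a necessary and sufficient condition for convergence to a single, strictly separated cycle. Under mild regularity, the error at horizon $H$ is then at most $C^H/H!$. The condition can fail: for any binary sequence, there are a kernel in the class of Ferraty and Shang and 49 densities whose forecasts reproduce it. With the Gaussian kernel the forecasts converge to one density, after a worst-case time that is doubly exponential in the inverse squared bandwidth.

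*Short run title:* Collapse of sequential kernel forecasts

## 1 Introduction

Many time series record a whole curve at each date. Kernel smoothing predicts such a series without specifying its dynamics: one finds the past curves that resemble the present one and averages their successors (Ferraty and Vieu, 2006; Antoniadis et al., 2006). The idea goes back to the method of analogues of Lorenz (1969).

When the curves are probability density functions (PDFs), the average can be taken in the Bayes Hilbert space of Egozcue et al. (2006). Ferraty and Shang (2025) introduce the resulting Bayes Nadaraya–Watson (NW) estimator and study its error at a fixed argument. For longer horizons they propose a sequential scheme, in which each forecast is appended to the sample and the estimator is recomputed. They do not analyse this scheme. In this paper we ask which sequences of PDFs it can produce in the long run.

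Several related procedures are understood. If a fitted map is iterated without refitting, the forecasts form an orbit of that map and may keep fluctuating (Tong, 1990; Alexander and Giannakis, 2020). Copying the continuation of the best analogue gives forecasts that are periodic by construction (Zhang and Gilpin, 2025). For procedures fed with their own random draws, Hilbert (2026) proves almost sure weak convergence of kernel density estimates. Blumer et al. (2026) show, for a class of transformers, that the empirical distribution of the context converges above a temperature threshold.

The closest deterministic results concern blurring mean shift (Cheng, 1995) and bounded-confidence dynamics (Hegselmann and Krause, 2002; Blondel et al., 2009). There, points move to the mean of their neighbours and settle into separated clusters. Our setting differs in three ways: 1) the successors of the neighbours are averaged, so nearby points need not attract each other; 2) the sample grows, and old points never move; and 3) the scheme chooses its own design points, and may abandon a region for a long time. We know of no earlier description of its long-run behaviour.

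We show that refitting makes the forecasts periodic, in the precise senses of Theorems 1 and 2. Theorem 3 shows that unconditional convergence to a cycle is false. Two tools are borrowed. Stationary limits in logarithmic time come from stochastic approximation (Benaïm, 1999; Benaïm and Schreiber, 2000), and shrinking convex hulls come from consensus theory (Moreau, 2005).

Sections 2.1 and 2.2 define the space and the scheme, and Section 2.3 states the main results. Section 3 gives bounds at finite horizons. Section 4 concludes with open questions. All proofs are in the appendices.

## 2 Sequential density-on-density forecasting

### 2.1 Bayes Hilbert space

Let $I$ be a compact interval, and consider the PDFs on $I$ that are bounded away from zero and infinity. They form a vector space under $f\oplus g\propto fg$ and $r\odot f\propto f^r$. The centred log-ratio transformation
$$\operatorname{clr}(f)=\ln f-|I|^{-1}\int_I\ln f$$
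is a linear isometry from this space, with the Bayes norm, into the Hilbert space $\mathcal L_0^2(I)$ of square-integrable functions with integral zero. We identify each PDF with its image. In examples, $e_1,e_2,e_3$ are orthonormal trigonometric functions in $\mathcal L_0^2(I)$, so every point of their span is a smooth PDF.

### 2.2 Estimator and sequential forecasting scheme

The *data* $x_1,\dots,x_{N+1}$ are the observed or estimated PDFs. Fix a bandwidth $h>0$ and a bounded nonnegative kernel $K$, scaled so that $K\le1$. Write $k(x,y)=K(\|x-y\|/h)$ and
$$W_t(x)=\sum_{s<t}k(x,x_s),\qquad m_t(x)=\frac1{W_t(x)}\sum_{s<t}k(x,x_s)\,x_{s+1}.$$
Thus $m_{N+1}$ is the Bayes NW estimator fitted to the data. The sequential scheme is
$$x_{t+1}=m_t(x_t),\qquad t\ge N+1,\tag{1}$$
and the forecast at horizon $H$ is $x_{N+1+H}$. The bandwidth stays fixed during the iteration. If $W_t(x_t)=0$, we let $x_{t+1}$ be any point in the convex hull of the data. We call $(x_t)$ a *forecast path*.

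Throughout, $\mathcal C$ is a compact convex set containing the data, for instance their convex hull. It contains the whole path.

**Example 1.** Without refitting, the forecasts can be chaotic. Take $h=1$ and $K(r)=(1-r)_+$. List the six pairs $(0,\pm2e_2)$, $(e_1,2e_1\pm2e_2)$ and $(2e_1,\pm2e_2)$ one after another, and end the data with a point of the segment $[0,2]e_1$. On this segment $m_{N+1}$ is the tent map $x\mapsto2\min(x,2-x)$, almost all of whose orbits are uniformly distributed.

### 2.3 Asymptotic properties

We use the following assumptions.

- **(A1)** $K$ is continuous on $[0,1]$, positive on $[0,1)$ and zero on $(1,\infty)$.
- **(A2)** $K(1)=0$.
- **(A3)** The path satisfies
$$\lim_{\eta\downarrow0}\ \limsup_{t\to\infty}\ t^{-2}\,\#\big\{(r,s):r,s\le t,\ \big|\|x_r-x_s\|-h\big|<\eta\big\}=0.$$

The triangular, Epanechnikov and biweight kernels satisfy (A1) and (A2). Hypothesis (H7) of Ferraty and Shang (2025) asks that $K$ be Lipschitz and positive on its support $[0,1]$. Such kernels, including the uniform kernel, satisfy (A1) and jump at $1$. Assumption (A3) excludes *ties*, meaning a positive proportion of pairs whose distance is asymptotically equal to $h$.

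An *$h$-cycle* is a sequence $(z_t)$ in $\mathcal C$, of some period $p\ge1$, such that $z_1,\dots,z_p$ are at mutual distances at least $h$. It is *strict* if these distances exceed $h$. The period is at most the $h$-packing number $P$ of $\mathcal C$. Define
$$E_J(t)=\inf_{h\text{-cycles }z}\ \max_{0\le j\le J}\|x_{t+j}-z_{t+j}\|.$$

**Theorem 1.** *Under (A1) and (A2), for every $J\ge0$,*
$$\lim_{L\to\infty}\ \sup\ \frac1{\ln L}\sum_{T\le t\le LT}\frac{E_J(t)}t=0,$$
*where the supremum is over all $N$, all forecast paths with data in $\mathcal C$, and all $T>N$.*

In particular, $\{t:E_J(t)>\varepsilon\}$ has logarithmic density zero for every $J$ and every $\varepsilon>0$. This applies to the data of Example 1, so the periodicity is caused by refitting. Taking $T=N+1$ shows that it appears within $O(N)$ steps, with a constant depending only on $\mathcal C,K,h,J$ and $\varepsilon$. Every $h$-cycle occurs, since data that run through one are continued exactly.

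The next result covers kernels with a jump, and leaves out no horizons.

**Theorem 2.** *Assume (A1).*

*(i) There is a strict $h$-cycle $z$ with $\|x_t-z_t\|\to0$ if and only if (A3) holds.*

*(ii) Suppose that (A3) holds and that $K$ is Lipschitz on $[0,1]$. If $K(1)>0$, suppose also that no $x_s$ is at distance exactly $h$ from a point of $z$. Then $\|x_t-z_t\|\le C^t/t!$ for a constant $C$ depending on the path. If moreover $K$ is the uniform kernel, then $x_t=z_t$ for all large $t$.*

Although (A3) concerns the entire path, the proof shows that it is equivalent to condition (6) below, which involves only a finite part of the path.

One might hope to drop (A2) from Theorem 1, or to replace its conclusion by convergence to one cycle. Neither is possible.

**Theorem 3.** *Let $N=48$ and $h=1$.*

*(i) There is $c>0$ with the following property. For every sequence $\beta_1,\beta_2,\ldots\in\{-1,1\}$, there are data and a kernel, Lipschitz and positive on its support $[0,1]$, such that*
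$$\langle x_{N+1+H},e_3\rangle=2+c\,\beta_j+o(1)\qquad\text{for }H=12j-7,\ j\to\infty.$$

*(ii) There are data and a kernel satisfying (A1) and (A2) whose path has uncountably many limit points.*

*In both cases the data lie in the span of $e_1,e_2,e_3$, and $W_t(x_t)>0$ for all $t>N$.*

**Remark 1.** In (i), take the Thue–Morse sequence, in which no block occurs three times in succession (Allouche and Shallit, 2003). If $E_J(t)<c/2$ with $J=36P+12$ and $t$ large, then $\beta$ contains a block of length $3p$ and period $p$, which is impossible. Hence the conclusion of Theorem 1 fails at *every* large horizon.

**Remark 2.** Theorem 1 extends to predictors made of several lagged PDFs (Appendix C).

## 3 Finite-horizon properties

### 3.1 Kernels with unbounded support

If every pair of points receives positive weight, only the period one survives.

**Proposition 1.** *Suppose that the data have diameter at most $\Delta>0$.*

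*(i) If $\kappa=\inf_{[0,\Delta/h]}K>0$, then the path has a limit $z$, and*
$$\|x_{N+1+H}-z\|\le\Delta\Big(\frac{N+1}{N+H}\Big)^{\kappa},\qquad H\ge1.$$

*(ii) Let $K(r)=e^{-r^2/2}$, and fix $N\ge2$ and $0<\varepsilon<\Delta/4$. Let $H^*(h)$ be the first horizon from which, for all such data, the forecasts stay within $\varepsilon$ of their limit. Then*
$$\lim_{h\to0}h^2\ln\ln H^*(h)=\Delta^2/2.$$

So the Gaussian kernel eventually erases even an exact seasonal pattern, although it may take an extremely long time to do so.

### 3.2 Contractive regression operators

Ferraty and Shang (2025) assume that the true regression operator $m$ is a contraction. In that case, refitting on forecasts does not make errors grow with the horizon.

**Proposition 2.** *Assume (A1), and let $m:\mathcal L_0^2(I)\to\mathcal L_0^2(I)$ have Lipschitz constant $\lambda<1$. Suppose that $W_{N+1}(x_t)>0$ and $\|m_{N+1}(x_t)-m(x_t)\|\le\delta$ for all $t>N$. Then*
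$$\sup_{H\ge1}\|x_{N+1+H}-m^{\circ H}(x_{N+1})\|\le\frac{2h+3\delta}{1-\lambda}.$$

The target is the $H$-fold iterate of $m$. For nonlinear $m$, it generally differs from the $H$-step conditional mean (Tong, 1990).

## 4 Conclusion

Appending forecasts to the sample determines the long-run form of Bayes NW forecasts. Continuous compactly supported kernels give cycles separated by the bandwidth, and everywhere positive continuous kernels give a constant. Kernels with a jump give a strict cycle unless ties occur, and with ties they can produce arbitrary patterns. A regular oscillation in long-range forecasts is therefore not by itself evidence of seasonality.

Three questions remain open. First, the kernels in Theorem 3 are built for the purpose. We do not know whether every path converges to a cycle for the uniform or Epanechnikov kernel, and we do not claim that ties are rare. Second, Theorem 1 is proved by compactness and gives no rate in $L$. Third, our results do not cover a bandwidth that is selected afresh at every step.

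# Appendices

## A Proof of main asymptotic results

### A.1 Preliminaries

Whether or not $W_t(x_t)=0$, a forecast path satisfies
$$\sum_{s<t}k(x_t,x_s)(x_{s+1}-x_{t+1})=0,\qquad t>N.\tag{2}$$
Also, whenever $W_t(x)>0$,
$$m_{t+1}(x)=(1-\alpha)\,m_t(x)+\alpha\,x_{t+1},\qquad \alpha=\frac{k(x,x_t)}{W_{t+1}(x)}\ge\frac{k(x,x_t)}t.\tag{3}$$

**Lemma 1.** *Let $t>N$, and let $B$ be a set containing $x_t$ on which $W_t>0$ and $k(\cdot,x_t)\ge\kappa$. Let $V_t$ be the closed convex hull of $m_t(B)$. Then $V_{t+1}\subset V_t$ and $\operatorname{diam}V_{t+1}\le(1-\kappa/t)\operatorname{diam}V_t$.*

*Proof.* Since $x_{t+1}\in V_t$, (3) gives $V_{t+1}\subset(1-\kappa/t)V_t+(\kappa/t)x_{t+1}$. ∎

*Scaling limits.* Let $\Xi$ be the compact space of sequences $\xi=(\xi_0,\xi_1,\dots)$ in $\mathcal C$. For a forecast path, set $\xi^t=(x_t,x_{t+1},\dots)$ and
$$\Lambda_\tau=\sum_{t\ge1}t^{-1}\,\delta_{(\ln t-\tau,\ \xi^t)},\qquad\tau\in\mathbb R.$$
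These measures belong to the set $\mathcal M$ of measures on $\mathbb R\times\Xi$ with $\Lambda((a,b)\times\Xi)\le b-a+1$ for all $a<b$. This set is compact and metrisable in the vague topology.

A *scaling limit* is a limit $\Lambda$ of measures $\Lambda_{\tau_n}$, where the path and its sample size $N_n$ may depend on $n$, and $\tau_n-\ln N_n\to\infty$. Its time marginal is Lebesgue measure. It is invariant under the shift $(u,\xi_0,\xi_1,\dots)\mapsto(u,\xi_1,\xi_2,\dots)$, as one sees by replacing $t$ with $t+1$ in the sum.

Define probability measures $\mu_u$ on $\mathcal C^2$ by
$$\int\phi\,d\mu_u=\int_{v<u}e^{v-u}\phi(\xi_0,\xi_1)\,\Lambda(dv,d\xi).$$
By shift invariance, the two marginals of $\mu_u$ coincide. If $\ln t_n-\tau_n\to u$, then
$$t_n^{-1}\sum_{s<t_n}\delta_{(x_s,x_{s+1})}\longrightarrow\mu_u\quad\text{weakly}.\tag{4}$$
Indeed, $s^{-1}e^{\ln s-\tau_n-u}\sim1/t_n$, the indices $s<\varepsilon t_n$ carry mass at most $\varepsilon$, and vague convergence handles the others.

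Let $k^\circ(x,x')=k(x,x')\,1\{\|x-x'\|<h\}$. Under (A1), this function is lower semicontinuous and is positive exactly when $\|x-x'\|<h$.

**Lemma 2.** *Assume (A1), and let $\Lambda$ be a scaling limit. Suppose either that (A2) holds, or that $\Lambda$ comes from a single path satisfying (A3). Then, for $\Lambda$-almost every $(u,\xi)$,*
$$\int k^\circ(\xi_0,x)\,(y-\xi_1)\,\mu_u(dx,dy)=0.\tag{5}$$

*Proof.* A point $(u,\xi)$ of the support of $\Lambda$ is a limit of points $(\ln t_n-\tau_n,\xi^{t_n})$, and $t_n>N_n$ for large $n$. Divide (2) by $t_n$ and use (4). This gives (5) if $k$ is continuous, which is the case under (A2). It also gives (5) if $\mu_u\{(x,y):\|x-\xi_0\|=h\}=0$.

Under (A3), (4) and the portmanteau theorem give $(\mu_u\otimes\mu_u)\{\|x-x'\|=h\}=0$ for every $u$. Hence $(\Lambda\otimes\Lambda)\{\|\xi_0-\xi_0'\|=h\}=0$. By Fubini's theorem, the required sphere is $\mu_u$-null for almost every $(u,\xi)$. ∎

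Call $\Lambda$ *recurrent* if, for every open $G\subset\mathcal C^2$, the measure $A\mapsto\Lambda\{u\in A,\ (\xi_0,\xi_1)\in G\}$ on $\mathbb R$ is zero or has support unbounded in both directions.

**Lemma 3.** *Take a sequence of paths, with $T_n>N_n$ and $L_n\to\infty$. Let $Q_n$ be the law of $\Lambda_\tau$ for the $n$th path when $\tau$ is uniform on $[\ln T_n,\ln(L_nT_n)]$. Every weak limit point $Q$ of $(Q_n)$ is concentrated on recurrent scaling limits.*

*Proof.* Discarding the values $\tau<\ln T_n+\sqrt{\ln L_n}$ does not change $Q$. So every point in the support of $Q$ is a scaling limit.

Time translations act continuously on $\mathcal M$, and a fixed translation changes $Q_n$ by $O(1/\ln L_n)$ in total variation. Hence $Q$ is translation invariant.

Fix $G$ in a countable base of $\mathcal C^2$. The infimum and supremum of the corresponding support are random variables in $[-\infty,\infty]$ with translation-invariant laws. They are therefore almost surely infinite. ∎

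The next lemma is the main step.

**Lemma 4.** *Assume (A1), and let $\Lambda$ be a recurrent scaling limit satisfying (5) almost everywhere. Then there are a finite set $S$, with mutual distances at least $h$, and a permutation $\pi$ of $S$ such that every $\mu_u$ has support $\{(z,\pi z):z\in S\}$. Moreover, $\Lambda$-almost every $\xi$ is an orbit of $\pi$.*

*Proof.* By recurrence, all the $\mu_u$ have the same support $\Gamma$, and $(\xi_0,\xi_1)\in\Gamma$ almost everywhere. Both projections of $\Gamma$ equal the same compact set $S$.

Put two points of $S$ in the same *class* if a chain in $S$ with steps shorter than $h$ joins them. Distinct classes are at distance at least $h$. So there are finitely many classes, each compact and open in $S$.

Fix a class $S'$ and put $\Gamma'=\Gamma\cap(S'\times\mathcal C)$. We claim that the second coordinate is constant on $\Gamma'$. If it is not, there is a vector $e$ such that
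$$g(y)=\max_{(x',y')\in\Gamma'}\langle y',e\rangle-\langle y,e\rangle$$
is positive somewhere on $\Gamma'$. Note that $g$ is nonnegative on $\Gamma'$ and vanishes somewhere on it. For $x\in S'$, set
$$w_u(x)=\int k^\circ(x,x')\,\mu_u(dx',dy),\qquad F_u(x)=\int k^\circ(x,x')\,g(y)\,\mu_u(dx',dy).$$
Only $\Gamma'$ contributes to these integrals, and $0<w_u\le1$. By (5), $w_u(\xi_0)g(\xi_1)=F_u(\xi_0)$ almost everywhere on $\{\xi_0\in S'\}$.

*Positivity spreads through the class.* Let $Z$ be the nonempty set of $x$ such that $g(y)>0$ for some $(x,y)\in\Gamma'$. Let $U=\{x\in S':\operatorname{dist}(x,Z)<h\}$.

Since $\mu_u$ has support $\Gamma$, we have $F_u>0$ on $U$ for every $u$. So $g(\xi_1)>0$, and hence $\xi_0\in Z$, almost everywhere on $\{\xi_0\in U\}$. As $U$ is open in the support $S$, it follows that $Z$ is dense in $U$. Every point of $S'$ at distance less than $h$ from $U$ therefore belongs to $U$, and so $U=S'$.

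The functions $F_0$ and $w_0$ are thus positive on $S'$, and they are lower semicontinuous by Fatou's lemma. By compactness, both are at least some $c>0$.

*The lower bound persists.* Put
$$\phi(\xi)=(c-g(\xi_1))_+\,1\{\xi_0\in S'\},\qquad\Phi(u)=\int_{0<v<u}e^v\phi(\zeta)\,\Lambda(dv,d\zeta).$$
For almost every $(u,\xi)$ with $u>0$ and $\xi_0\in S'$,
$$e^uw_u(\xi_0)\{c-g(\xi_1)\}=\int_{v<u}e^vk^\circ(\xi_0,\zeta_0)\{c-g(\zeta_1)\}\,\Lambda(dv,d\zeta)\le\Phi(u).$$
The inequality holds because the part $v<0$ of the integral equals $c\,w_0(\xi_0)-F_0(\xi_0)\le0$.

Since $e^uw_u\ge w_0\ge c$, we obtain $\phi(\xi)\le\Phi(u)/c$. Hence $\Phi(u)\le c^{-1}\int_0^ue^v\Phi(v)\,dv$, and Gronwall's inequality gives $\Phi=0$. The set $\Gamma'\cap\{g<c\}$ is nonempty and open in $\Gamma$, yet it receives no mass at positive times. This contradicts recurrence and proves the claim.

*Counting.* By the claim, the second projection of $\Gamma$ has at most as many points as there are classes. This projection is $S$ itself. So $S$ is finite and every class is a single point. Then $\Gamma$ is the graph of a map from $S$ onto $S$, which is a permutation. The last assertion follows from shift invariance. ∎

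### A.2 Proof of Theorem 1

Suppose that the averages in the theorem stay above some $\varepsilon>0$ along a sequence of paths with $T_n>N_n$ and $L_n\to\infty$. Pass to a subsequence along which $Q_n\to Q$ in Lemma 3.

The function $\chi(\xi)=\inf_z\max_{0\le j\le J}\|\xi_j-z_j\|$, with the infimum over $h$-cycles, is continuous on $\Xi$, and $\chi(\xi^t)=E_J(t)$. Let $\varphi$ be a continuous probability density on $\mathbb R$ supported in $[0,1]$. Then
$$\Psi(\Lambda)=\int\varphi(u)\chi(\xi)\,\Lambda(du,d\xi)$$
is continuous on $\mathcal M$. By Fubini's theorem, $\int\Psi\,dQ_n$ differs from the $n$th average by $O(1/\ln L_n)$. So $\int\Psi\,dQ\ge\varepsilon$. But Lemmas 2–4 give $\Psi=0$ almost surely under $Q$, a contradiction. ∎

### A.3 Proof of Theorem 2

*Proof of (i).* If the path converges to a strict cycle, then distances between late points accumulate only at $0$ and at finitely many values greater than $h$. So (A3) holds.

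Conversely, assume (A3). Lemmas 2–4, applied to this one path, give a scaling limit $\Lambda$ with a set $S$ and a permutation $\pi$. The points of $S$ are atoms of the marginal of $\mu_0$. By the proof of Lemma 2, no two of them are at distance exactly $h$.

Choose $0<r<h/2$ such that their mutual distances exceed $h+2r$. Let $B_z$ be the closed ball in $\mathcal C$ with centre $z\in S$ and radius $r$. Then $k=0$ between different balls, and $k\ge\kappa:=\min_{[0,2r/h]}K>0$ within each ball.

Take $(u,\xi)$ in the support of $\Lambda$ with $\xi_0\in S$, and take $t_n$ as in the proof of Lemma 2. Then $x_{t_n}\to\xi_0$. By (4), uniformly in $x\in B_z$, the sum $W_{t_n}(x)$ is at least a positive multiple of $t_n$, while
$$\sum_{s<t_n}k(x,x_s)\|x_{s+1}-\pi z\|=o(t_n).$$
So there is $T>N$ such that
$$x_T\in\bigcup_{z\in S}B_z,\qquad W_T>0\text{ on }B_z\quad\text{and}\quad m_T(B_z)\subset B_{\pi z}\quad\text{for all }z\in S.\tag{6}$$

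Condition (6) passes from $t$ to $t+1$. Indeed, if $x_t\in B_z$, then $x_{t+1}\in B_{\pi z}$. By (3), $m_{t+1}(B_z)\subset B_{\pi z}$, and $m_{t+1}=m_t$ on the other balls.

From time $T$ on, the path therefore visits the balls along one cycle of $\pi$, of length $p$ say. For each of these balls, Lemma 1 applies at every $p$th step, and the hull $V_t$ is unchanged at the other steps. Since $\sum1/t$ diverges along an arithmetic progression, the hulls decrease to a point. These $p$ limit points lie in distinct balls. They form a strict cycle to which the path converges.

*Proof of (ii).* For $t\ge T$, the sum in (2) may be extended to $s<t+p$, because the added terms vanish. Subtracting it from the equation that defines $x_{t+p+1}$ gives
$$W_{t+p}(x_{t+p})\,(x_{t+p+1}-x_{t+1})=\sum_{s<t+p}\{k(x_{t+p},x_s)-k(x_t,x_s)\}(x_{s+1}-x_{t+1}).\tag{7}$$
Only indices with $s<T$ or $s\equiv t\pmod p$ contribute.

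Put $\delta_t=\|x_{t+p}-x_t\|$. For large $t$, the braces in (7) are $O(\delta_t)$, uniformly in $s$. For contributing $s\ge T$, this holds because both distances are below $h$. For the finitely many $s<T$, either $K$ is Lipschitz on $[0,\infty)$, or both distances eventually lie on the same side of $h$.

Since $W_{t+p}(x_{t+p})$ is at least a positive multiple of $t$,
$$\delta_{t+1}\le\frac{C A_t}{t}\,\delta_t,\qquad A_t=1+\sum_{s<t+p,\ s\equiv t}\|x_{s+1}-x_{t+1}\|.$$
Part (i) gives $A_t=o(t)$. Hence $\delta_t$ and $\|x_t-z_t\|\le\sum_{j\ge0}\delta_{t+jp}$ are $O(2^{-t})$. This in turn gives $A_t=O(1)$, so $\delta_{t+1}\le C'\delta_t/t$. Iterating and summing gives the stated bound.

For the uniform kernel, the braces in (7) vanish for large $t$, and so does $\delta_t$. ∎

### A.4 Proof of Theorem 3

We write down the path first, and then choose data and a kernel $K(r)=\psi(r^2)$ that generate it. The path visits six small regions in turn. The fifth is at distance $1$ from the second and the fourth, and a tiny displacement decides which of these two it sees. Neither of them ever sees it in return.

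Number the data $x_{-47},\dots,x_1$, so that the forecast at horizon $H$ is $x_{1+H}$. A time $t=6(n-1)+i\ge1$, with $1\le i\le6$, has *round* $n$ and *type* $i$. Fix twenty distinct radii in $[0.5,0.7]$, and then a sufficiently small $\eta>0$. Put $\epsilon_1=\eta$ and $\epsilon_{t+1}=\epsilon_t^2$.

*Step 1: a scalar recursion.* Given signs $\sigma_n$ and numbers $\eta_n\in(0,\eta]$, define
$$y_n=\frac{\sum_{j<n}y_j+2\sigma_nn\eta_n}{n+3+n\eta_n}.$$
Put $\bar y_n=(n+3)^{-1}\sum_{j<n}y_j$, $\theta_n=n\eta_n/(n+3+n\eta_n)$ and $\gamma_n=\theta_n/(n+4)$. Then $\bar y_1=0$ and
$$y_n=\bar y_n+\theta_n(2\sigma_n-\bar y_n),\qquad\bar y_{n+1}=\bar y_n+\gamma_n(2\sigma_n-\bar y_n).$$

For part (i), take $\eta_n=\eta$ and $\sigma_{2j-1}=-\sigma_{2j}=\beta_j$. For odd $n$,
$$\bar y_{n+2}=(1-\gamma_n)(1-\gamma_{n+1})\bar y_n+O(\eta/n^2).$$
Since $\sum\gamma_n=\infty$, we get $\bar y_n\to0$. Hence $y_{2j-1}=c\beta_j+o(1)$, with $c=2\eta/(1+\eta)$.

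For part (ii), take $\eta_n=\eta/\ln(n+2)$. Keep $\sigma_n=1$ until $\bar y_n>\eta$, then $\sigma_n=-1$ until $\bar y_n<-\eta$, and so on. Each phase ends because $\sum\gamma_n=\infty$. Since $\theta_n\to0$, the limit points of $y_n$ fill $[-\eta,\eta]$.

In both cases $\sup_n|y_n|=O(\eta)$, with an absolute constant.

*Step 2: the path.* Let
$$(z_1,\dots,z_6)=(-2e_3,\ e_1,\ 4e_3,\ -e_1,\ 0,\ 2e_3),\qquad z_7=z_1.$$
Define displacements
$$d_t=\begin{cases}\epsilon_te_2,&i=1,3,\\ (\sqrt{1-\epsilon_t^2}-1)e_1+\epsilon_te_2,&i=2,\\ (1-\sqrt{1-\epsilon_t^2})e_1-\epsilon_te_2,&i=4,\\ \sigma_n\epsilon_te_2,&i=5,\\ w_te_1,&i=6,\end{cases}$$
and put
$$D_t=n+3+n\eta_n1\{i=5\},\qquad c_t=D_td_{t+1}+\sum_{j\ge0}d_{t+1+6j}.$$
For $i=6$, the vector $c_t$ involves only displacements of type 1, and we define $w_t$ by $c_t=20w_te_2$.

We have $\|d_t\|\le2\epsilon_t$ and $\|c_t\|\le14t\epsilon_t^2\le\epsilon_t$ for all $t$. The first bound is clear for $i\le5$. As $D_t\le5t$, both bounds follow for $i=6$, and then the second follows for the other types.

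Set $x_t=z_i+d_t$ for $i\le5$, and $x_{6n}=v_n+d_{6n}$, where
$$D_{6n-1}\,v_n=4z_6+\sum_{j<n}v_j+\eta_n\sum_{j\le n}x_{6j-2-\sigma_n}.\tag{8}$$
The coordinates of $v_n$ are $0$, a number of modulus at most $\eta$, and $2+y_n$. So $\|x_t-z_i\|\le0.01$ for all $t\ge1$. By Step 1, the path has the behaviour claimed in (i) or (ii).

*Step 3: weights within the path.* Set $\psi=1$ on $[0,0.01]$, so that points of the same type have weight $1$. Points of different types are more than $1$ apart, except possibly when one time $s$ has type 2 or 4 and the other is $t=6n-1$. In that case
$$\|x_s-x_t\|^2=1\mp2\sigma_n\epsilon_s\epsilon_t+\epsilon_t^2,$$
with the upper sign for type 2. This exceeds $1$ if $s>t$, or if the middle term is positive. Otherwise it lies in $[1-\epsilon_t,1-\epsilon_t^2]$. These intervals are disjoint for different $n$. Set $\psi=\eta_n$ on the $n$th of them, and $\psi(1)=\lim\eta_n$.

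Thus each point gives weight $1$ to the $n-1$ earlier points of its type. In addition, $x_{6n-1}$ gives weight $\eta_n$ to the $n$ earlier points of type 2 if $\sigma_n=1$, and to those of type 4 if $\sigma_n=-1$. Their successors form the last sum in (8). All other weights within the path are zero.

*Step 4: the data.* Put $o_i=z_{i+1}-\frac14\sum_{j\ge0}d_{i+1+6j}$. Attach four pairs $(a,b)$ to each type.

- For $i\le5$, take $(z_i+\rho e_2,\ o_i\pm10e_l)$ with $l=1,2$. Each of these twenty pairs uses its own radius $\rho$.
- For $i=6$, take $(z_6\pm0.2e_1,\ o_6\pm10e_2)$ and $(z_6\pm0.3e_1,\ o_6\mp10e_2)$.

The data are $a_1,b_1,\dots,a_{24},b_{24},x_1$. Every $b$ is more than $1$ away from all $x_t$ with $t\ge1$. Every $a$ is more than $1$ away from the points of other types. So, among the 48 pairs of consecutive data, only the four attached to its type affect $x_t$.

We now arrange that these four pairs have total weight $4$ and weighted response sum $4o_i+c_t$.

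For $i\le5$, consider the pair with radius $\rho$ and response $o_i\pm10e_l$. For each $t$ of type $i$, put $u_t=\|x_t-z_i-\rho e_2\|^2$, and set
$$\psi(\rho^2)=1,\qquad\psi(u_t)=1\pm\langle c_t,e_l\rangle/20.$$
This gives the required sums, because $c_t$ lies in the span of $e_1,e_2$. Moreover,
$$\epsilon_t/2\le|u_t-\rho^2|\le2\epsilon_t,\qquad|\psi(u_t)-1|\le\epsilon_t/20.$$
For $t'>t$ we therefore have $|u_t-u_{t'}|\ge\epsilon_t/4$. So these prescriptions are consistent and Lipschitz.

For $i=6$, set $\psi(u)=1.04-u$ on $[0.03,0.05]$ and $\psi(u)=0.91+u$ on $[0.08,0.10]$. With $q=\|x_t-z_6\|^2$, the four weights are $1-q\pm0.4w_t$ and $1+q\mp0.6w_t$. They add up to $4$, and the weighted response sum is $4o_6+20w_te_2=4o_6+c_t$.

Extend $\psi$ linearly across the remaining gaps of $[0,1]$, and by zero beyond $1$. In case (i), $\psi$ is Lipschitz and positive on $[0,1]$. In case (ii), it is continuous, positive on $[0,1)$ and zero at $1$. Rescaling it to be at most $1$ does not change the scheme.

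*Step 5: verification of (1).* At time $t\ge1$ the total weight is $D_t$. By the definitions of $o_i$ and $c_t$,
$$4o_i+c_t+\sum_{j=0}^{n-2}d_{i+1+6j}=4z_{i+1}+D_td_{t+1}.$$
If $i\ne5$, the rest of the numerator of $m_t(x_t)$ is $(n-1)z_{i+1}$. If $i=5$, the rest is $D_tv_n-4z_6$, by (8). In both cases the numerator equals $D_tx_{t+1}$. ∎

## B Proofs of the propositions

*Proof of Proposition 1.* For (i), apply Lemma 1 with $B$ equal to the convex hull of the data. The sets $V_t$ are nested, $x_{t+1}\in V_t$, and
$$\operatorname{diam}V_t\le\Delta\prod_{s=N+1}^{t-1}(1-\kappa/s)\le\Delta\{(N+1)/t\}^\kappa.$$
Take $t=N+H$.

The upper bound in (ii) follows from (i) with $\kappa=e^{-\Delta^2/(2h^2)}$.

For the lower bound, let the data alternate between the ends $a_0=0$ and $a_1=\Delta$ of a segment. Fix $0<r<\Delta/4$, let $I_0=[0,r]$ and $I_1=[\Delta-r,\Delta]$, and put
$$q=\frac{K((\Delta-2r)/h)}{K(r/h)},\qquad\rho_t=\max_{i=0,1}\ \sup_{x\in I_i}|m_t(x)-a_{1-i}|.$$
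As long as $x_1,\dots,x_t$ alternate between the two intervals, $W_t\ge tK(r/h)/4$ on both. In particular $\rho_{N+1}\le4q\Delta$.

By (3), the deviation stays at most $\rho_t$ on the interval containing $x_t$, and grows by at most $4q\Delta/t$ on the other. So $\rho_t\le4q\Delta(1+\ln t)$, and the alternation continues while this bound is at most $r$.

During that time, consecutive forecasts are more than $2\varepsilon$ apart. Hence
$$\liminf_{h\to0}h^2\ln\ln H^*(h)\ge\{(\Delta-2r)^2-r^2\}/2.$$
Let $r\to0$. ∎

*Proof of Proposition 2.* Let $x^*$ be the fixed point of $m$. Put $R_t=\|x_t-x^*\|$ and $R=(h+\delta)/(1-\lambda)$. Call $s$ a *neighbour* of $t$ if $N<s<t$ and $\|x_s-x_t\|\le h$. Then $x_{t+1}$ is a convex combination of $m_{N+1}(x_t)$ and the points $x_{s+1}$ with $s$ a neighbour of $t$.

Let $t_0$ be the first $t>N$ with $R_t\le R$. By induction, each $t$ with $N<t<t_0$ has no neighbour and satisfies
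$$R_{t+1}\le\lambda R_t+\delta<R_t-h.$$
So $t_0$ is finite. Up to time $t_0$, the path is within $\delta/(1-\lambda)$ of the orbit of $x_{N+1}$ under $m$.

Now let $t\ge t_0$, and suppose that $R_{t_0},\dots,R_t\le R$. If $N<s\le t_0-2$, then $R_s>R+h$, so $s$ is not a neighbour of $t$. Every neighbour therefore has $R_{s+1}\le R$. Also $\|m_{N+1}(x_t)-x^*\|\le\lambda R+\delta\le R$. Hence $R_{t+1}\le R$.

After time $t_0$, the orbit of $m$ stays within $R+\delta/(1-\lambda)$ of $x^*$. The triangle inequality gives the bound. ∎

## C Extension to several lags

Let the predictor be $X_t=(x_{t-q+1},\dots,x_t)\in\mathcal C^q$, with the Hilbert product norm. Let $x_{t+1}$ be the mean of the $x_{s+1}$, $q\le s<t$, with weights $k(X_t,X_s)$. Then Theorem 1 holds for $(X_t)$, with $h$-cycles in $\mathcal C^q$.

To see this, form the scaling limits of $(X_t)$. Equation (5) holds for the last component. The proof of the claim in Lemma 4 then shows that the last component of the successor is constant on each class.

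By shift invariance, every component takes finitely many values, so $S$ is finite. The other components of the successor are copied from the predictor. Hence $\Gamma$ is again the graph of a permutation $\pi$ of $S$.

If $z,z'\in S$ and $\|z-z'\|<h$, then $\pi z$ and $\pi z'$ have the same last component, and so they are also less than $h$ apart. After $q$ steps, $\pi^qz=\pi^qz'$, which forces $z=z'$. Thus Lemma 4 remains valid, and Section A.2 applies unchanged.
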